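# Dynamic Service Fee Pricing with Arbitrary Curves: Virtual Supply Shocks and a Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that sets service fees for $T$ rounds, learns demand from equilibria, and faces a strategic buyer with unknown discount rate $\gamma$. For linear curves and Gaussian shocks, Ai, Simchi-Levi and Zhu (2024) proved a regret bound of $\widetilde{\mathcal O}(\sqrt T\wedge\sigma_S^{-2})$, where $\sigma_S^2$ is the variance of supply. They asked whether this phase transition extends beyond linear models. We show that it holds for **all bounded monotone supply and demand curves**, provided the Gaussian demand shock is nondegenerate. The curves may jump, and revenue may have several peaks. With Gaussian supply shocks, our policy has expected regret

$$\mathcal O\Big(\frac{\log(1+\sigma_S^2\sqrt T)}{\sigma_S^2}+\frac1{1-\gamma}\log\frac2{1-\gamma}\Big).$$

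The first term is optimal up to a constant against a myopic buyer. The second depends on neither $T$ nor $\sigma_S$. The same policy adapts to an unknown light-tailed supply distribution, and keeps this rate whenever that distribution has finite Fisher information. By contrast, an atom in the supply distribution forces regret $\Omega(\sqrt T)$ at every variance.

## 1 Introduction

A marketplace that charges a fee per transaction must learn how the traded quantity responds to that fee. Ai, Simchi-Levi and Zhu [1] found that fluctuations in supply can do much of the necessary exploration. Their main result (Theorem 4.3 there) gives expected regret of order $\sqrt T\log T$ when $\sigma_S^2\lesssim T^{-1/2}$, and of order $\sigma_S^{-2}\log^2T$ otherwise. Their bounds for strategic behavior add $H^2\log T$ and $H\sigma_S^{-2}\log T$ respectively, where $H=1/(1-\gamma)$. Both their estimator and their analysis use linear curves.

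**Example 1.1.** Half of a market's riders value a trip at about 2, and the other half at about 1. With cheap supply, the platform can serve everyone at a low fee or serve the first group at a high fee. Revenue has two peaks of similar height. A small change in supply moves the best fee from one peak to the other.

Removing linearity raises three difficulties.

1. *The unknown is a function.* Local estimates of mean demand converge at nonparametric rates, which are too slow for logarithmic regret.
2. *Revenue need not be concave.* Near a tie between peaks, the loss is linear in the estimation error. Small perturbations of the fee do not reach the competing peak.
3. *Misreporting can be cheap.* Where the curves are flat, a large change in quantity may cost the buyer very little.

Our contributions are as follows.

- We give one policy for all bounded monotone curves (Theorem 3.1). It needs a bound on the size of the primitives. It does not need $T$, $\gamma$, either noise level, or the supply distribution.
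- For Gaussian supply, and for any admissible supply law with finite Fisher information, we determine the minimax regret against a myopic buyer up to a constant (Corollary 3.2 and Theorem 4.1). This answers the question in [1] about nonlinear models and removes the extra logarithms in both phases. Strategic behavior adds only $\mathcal O(H\log 2H)$.
- We show that the logarithmic phase needs some regularity of both shocks. It disappears if supply has an atom, or if the demand noise may vanish (Theorem 4.2).

### 1.1 Related Work

The closest work is [1], from which we take the model and the use of the fee as an instrument. We also build on distribution regression [2, 3], epoch-based contextual bandits [4, 5], and delayed learning against patient agents [6]. Appendix A identifies what is borrowed and compares our result with recent work on nonparametric pricing.

**Notations.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The letter $C$ denotes a positive constant that depends only on the bound $B$ below and may change between occurrences. Put

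$$\mathcal R(T,\sigma)=\sigma^{-2}\log(1+\sigma^2\sqrt T),\qquad \mathcal R(T,0)=\sqrt T.$$

## 2 Model and Assumptions

**Information structure.** Quantities lie in $[0,1]$. In round $t$, the platform observes the supply curve $P_{St}$ and sets a fee $a_t\ge0$. The buyer privately observes her demand curve $P_{Dt}$. She may misreport it, so we let her choose any quantity $Q_t\in[0,1]$. The platform observes $Q_t$ and the price $P_{St}(Q_t)+a_t$, and earns $a_tQ_t$.

**Assumption 2.1.** The curves are

$$P_{St}(Q)=S(Q)+\sigma_S\zeta_t,\qquad P_{Dt}(Q)=D(Q)+\epsilon_{Dt},$$

and all shocks are independent. For a known $B\ge2$:

1. $S$ is nondecreasing, $D$ is nonincreasing, and $|S|,|D|\le B$.
2. $\epsilon_{Dt}\sim\mathcal N(0,\sigma_D^2)$ with $1/B\le\sigma_D\le B$.
3. $0\le\sigma_S\le1$, and the $\zeta_t$ are copies of a variable $\zeta$ with mean 0 and variance 1. Its law is arbitrary on $[-B,B]$ and has density at most $Be^{-|z|/B}$ outside that interval.

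Define the *cost* $c_t=P_{St}(0)$, whose law we call $\nu$, and the *price index* $p_t=c_t+a_t$. With $h=D-S+S(0)$,

$$P_{Dt}(q)-P_{St}(q)-a_t=h(q)+\epsilon_{Dt}-p_t.$$

The truthful quantity $Q_t^\circ$ is the length of the interval of $q$ on which this expression is positive. Its mean at $p_t=p$ is

$$m^\star(p)=\int_0^1\Phi\Big(\frac{h(q)-p}{\sigma_D}\Big)dq. \tag{1}$$

**Strategic buyer.** As in [1], the surplus is $\mathrm{Sur}_t=\int_0^{Q_t}(P_{Dt}-P_{St}-a_t)\,dq$. The buyer knows the policy, but not future shocks or the platform's future random draws.

**Assumption 2.2.** The buyer has a discount rate $\gamma\in[0,1)$. For every $t$, her value of $\mathbb E\sum_{s=t}^T\gamma^{s-t}\mathrm{Sur}_s$ is at least what she would obtain by being truthful from round $t$ onward.

Every utility-maximizing buyer satisfies this condition.

**Performance metric.** The benchmark knows the model, observes supply, and faces a truthful buyer:

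$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{a\ge0}a\,m^\star(c_t+a)-a_tQ_t\Big].$$

**Remarks on the model.**

1. The bounds $Q\le1$ and $\sigma_S\le1$ fix the units. Linear $S,D$ and Gaussian $\zeta$ give the model of [1] with quantities truncated to their feasible range. That paper assumes bounded equilibria and omits the truncation from its calculations. We carry it out.
2. Unlike [1], we give the policy a bound $B$ and require $\sigma_D\ge1/B$. Theorem 4.2(b) shows that the latter cannot be dropped for general curves. Our constants grow exponentially in a power of $B$, and we have not optimized them.

## 3 Regret Upper Bounds: Virtual Supply Shocks

Let $\Theta=[-3B^2,3B^2]\times[1/B,B]$. Let $\mathcal M$ consist of the functions

$$m_\theta(p)=\int_0^1\Phi\big(u(q)-v(q)p\big)dq,\qquad \theta=(u,v):[0,1]\to\Theta\text{ measurable}.$$

By (1), $m^\star=m_{\theta^\star}$ with $\theta^\star(q)=(h(q),1)/\sigma_D$. For $m\in\mathcal M$, define

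$$V_m(c)=\max_{p\in\mathbb R}(p-c)m(p),\qquad \Delta_m(p,c)=V_m(c)-(p-c)m(p),$$

and let $p_m(c)$ be the smallest maximizer. We write $V,\Delta,p^\star$ for the true model, and $\widehat\Delta_k,\widehat p_k$ for an estimate $\widehat m_k$. Finally, set

$$K=4B^3,\qquad J=[-K,K],\qquad I=[-2K,2K],\qquad x_0=1/(9B^5).$$

---

**Algorithm 1** `VSS` (Virtual Supply Shocks). **Input:** $B$.

For each epoch $k=1,2,\dots$, of length $n_k=2^k$:

1. If $k\le2$, take any fixed $\widehat m_k\in\mathcal M$ and $(x_k,w_k)=(0,1)$. Otherwise compute $\widehat m_k$ by `Fit` from epoch $k-2$, and $(x_k,w_k)$ by `Tune` from the costs of epoch $k-1$.
2. In each round, observe $c_t$. If $c_t\in J$, let $Z_t$ equal $x_k$ or $-x_k$ with probability $w_k/2$ each, and 0 otherwise. If $c_t\notin J$, let $Z_t=0$.
3. Charge $a_t=\widehat p_k(c_t+Z_t)-c_t$.

---

**Algorithm 2** `Fit`.

Keep the rounds with $c_t\in J$. Put $X_t=(1,-p_t)^\top$ and $\Psi(z)=z\Phi(z)+\phi(z)$. For each $q\in[0,1]$, using a fixed tie-breaking rule, compute

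$$\widehat\theta(q)\in\arg\min_{\theta\in\Theta}\sum_t\big[\Psi(\theta^\top X_t)-\mathbb 1\{Q_t>q\}\,\theta^\top X_t\big].$$

**Output:** $m_{\widehat\theta}$.

---

**Algorithm 3** `Tune`.

Let $n=n_k$ and $\mathcal X_k=\{0\}\cup\{x_02^{-j}:0\le j\le k\}$. Split the costs into $n/4$ consecutive pairs $(c_i,c_i')$. For $x\in\mathcal X_k$, set

$$\widehat\ell(x)^2=n^{-2/3}+\frac4n\sum_i\big(\widehat p_k(c_i+x)-\widehat p_k(c_i'-x)\big)^2\,\mathbb 1\{c_i,c_i'\in J\},$$

$$w(x)=\frac1{\big(1+\sqrt n\,x\,\widehat\ell(x)\big)\big(1+\sqrt n\,x\,\widehat\ell(0)\big)}.$$

**Output:** a maximizer $x_k$ of $w(x)\widehat\ell(x)^2$, and $w_k=w(x_k)$.

---

The fees are nonnegative by Lemma C.1. For an epoch of length $n$, `Fit` solves at most $n+1$ distinct convex programs in two variables.

Each component addresses one difficulty from Section 1. First, under truthful play the event that quantity exceeds $q$ follows a two-parameter probit model, whatever the curves are. `Fit` estimates all these models simultaneously at the parametric rate. Second, the policy perturbs the cost before optimizing, so it reaches a competing peak whenever that peak is nearly optimal. Third, quantities affect fees only after a full epoch has passed, which removes almost all gain from misreporting.

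The rate depends on how much the supply law changes under a small shift. Let $\mathrm{Hel}(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance, and define

$$\omega(x)=\sup_{|u|\le x}\mathrm{Hel}(\zeta,\zeta+u),\qquad b(t)=\frac1{\sqrt t}\,\omega\Big(\frac1{\sigma_S^2\sqrt t}\Big),$$

with $\omega(\infty)=\sqrt2$.

Let $\mathbb E_k$ denote expectation given everything before epoch $k$. For $t$ in that epoch, put

$$s_k^2=\min_y\mathbb E_k\big[(p_t-y)^2\mathbb 1_J(c_t)\big],\qquad \Gamma_k(d,c)=\max_{p\in I}\big\{d\,|p-\widehat p_k(c)|-\widehat\Delta_k(p,c)\big\}.$$

The data from epoch $k$ will determine the slope of revenue to accuracy about $1/(s_k\sqrt{n_k})$. The quantity $\Gamma_k(d,c)$ measures the damage that a slope error $d$ can do. The next lemma is the central step. It shows that this damage is small at that accuracy, however many peaks revenue has.

**Lemma 3.1.** *Let $n=n_k$ exceed a constant depending only on $B$. There is an event $\mathcal A_k$, determined before epoch $k$ and of probability at least $1-C/n$, on which:*

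*(a) $s_k^2\ge(\sigma_S^2+n^{-1/2})/C$, and $1/(ns_k^2)\le Cb(n)$;*

*(b) $\mathbb E_k[\widehat\Delta_k(p_t,c_t)\mathbb 1_J(c_t)]\le Cb(n)$;*

*(c) $\int_J\Gamma_k(d,c)\,\nu(dc)\le Cb(n)(1+\sqrt n\,s_kd)^4$ for every $d\ge0$.*

### 3.1 General Supply Shocks

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every $T$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le C\sum_{t=1}^T\frac1{\sqrt t}\,\omega\Big(\frac1{\sigma_S^2\sqrt t}\Big)+CH\log(2H).$$

The first term is always $\mathcal O(\sqrt T)$. If $\zeta$ has a density, then $\omega(x)\to0$ as $x\to0$, so the first term is $o(\sqrt T)$ for fixed $\sigma_S>0$.

### 3.2 Smooth Supply Shocks: The Inverse Square Law

**Corollary 3.2.** *If, in addition, $\zeta$ has an absolutely continuous density $\rho$ with $\mathcal I=\int(\rho')^2/\rho<\infty$, then*

$$\mathrm{Regret}(T)\le C\sqrt{\mathcal I}\;\mathcal R(T,\sigma_S)+CH\log(2H).$$

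This covers Gaussian shocks, for which $\mathcal I=1$, as well as logistic and Laplace shocks. For Gaussian shocks the bounds compare as follows.

| | [1] | Corollary 3.2 |
|---|---|---|
| Curves | linear | bounded monotone |
| $\sigma_S^2\le T^{-1/2}$ | $\sqrt T\log T$ | $\sqrt T$ |
| $\sigma_S^2>T^{-1/2}$ | $\sigma_S^{-2}\log^2T$ | $\sigma_S^{-2}\log(1+\sigma_S^2\sqrt T)$ |
| Strategic term | $H^2\log T$ or $H\sigma_S^{-2}\log T$ | $H\log 2H$ |

Ties between peaks do not worsen the rate for the following reason. Under a smooth supply law, a near tie can be frequent only if both peaks are frequently optimal. The platform then plays both, and the added price variation pays for the added accuracy that is needed.

## 4 Regret Lower Bounds: The Phase Transition and Its Limits

In this section $\gamma=0$, and the policy may know $T$, $\sigma_S$ and the law of $\zeta$.

**Theorem 4.1.** *For every $T$, every $\sigma_S\in[0,1]$, every admissible law of $\zeta$ and every policy, some instance satisfying Assumption 2.1 has*

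$$\mathrm{Regret}(T)\ge\mathcal R(T,\sigma_S)/C.$$

For each supply law with finite Fisher information, the minimax regret over our class is therefore of exact order $\mathcal R(T,\sigma_S)$, uniformly in $T$ and $\sigma_S$. In the hard instances both curves are known and only $\sigma_D$ is unknown. Learning an arbitrary demand curve as well costs only a constant factor.

**Theorem 4.2.**

*(a) Suppose $B$ exceeds an absolute constant and $\zeta$ has an atom of mass $\alpha$. For every $T$, every $\sigma_S\in[0,1]$ and every policy, some instance satisfying Assumption 2.1 has regret at least $\alpha\sqrt T/C$.*

*(b) Drop the requirement $\sigma_D\ge1/B$. Let $\zeta$ be Gaussian, $\sigma_S=1$ and $\sigma_D=T^{-1/3}$. For all large $T$ and every policy, some bounded monotone curves give regret at least $T^{1/3}/C$.*

Part (a) shows that, for general curves, variance alone does not determine whether supply noise helps. It also shows that Theorem 3.1 is tight for laws with an atom.

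## 5 Conclusion

The phase transition of [1] does not depend on linearity, or on smooth or concave curves. It holds for all bounded monotone curves, with an exact rate, and the cost of strategic behavior is additive and independent of the horizon.

Three questions remain. We have proved Theorem 3.1 tight for supply laws with finite Fisher information or an atom, but not for intermediate laws. We do not know whether $H\log 2H$ can be reduced to $H$ here. Finally, our estimator uses the Gaussian shape of the demand shock, and it would be useful to know how far that can be relaxed.

## A Literature Review

**Demand Learning from Natural Variation.** Varying covariates can replace exploration in parametric models [9, 10]. With binary purchases and an unknown $\beta$-smooth noise law, Chai et al. [11] obtain the optimal rate $T^{3/(2\beta+1)}$ for known utilities, assuming diverse features and increasing virtual values. Gong et al. [12] allow multimodal revenue in a smooth semiparametric model. Our unknown function is different: the curves are arbitrary, the shape of the demand shock is known, and the whole quantity is observed. This makes the thresholdwise regressions of [2, 3] available.

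**Exploration.** Optimizing after a random linear perturbation is the idea of follow-the-perturbed-leader [8]. Simulated supply noise also appears in a lower-bound reduction in [1, Lemma F.3]. Our weights are inspired by inverse gap weighting, especially its combination with optimal design in [7]. The two-sided induction between true and estimated gaps comes from [4, 5]. To our knowledge, the tuning rule and the Hellinger argument of Lemma 3.1 are new.

**Strategic Buyers.** Regret against discounting buyers was studied in [13]. Creating a delay by alternating two batched learners is due to [6, Proposition 2.2]. We combine it with the doubling epochs used in [1].

**Lower Bounds.** Theorem 4.1 uses an uninformative price [14] and the van Trees method of [15, 1]. Xu and Wang [16] already showed that an unknown Gaussian variance forces $\Omega(\sqrt T)$ regret at a fixed context, which corresponds to $\sigma_S=0$. Theorem 4.2 uses the standard two-point and hypercube methods.

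## B Standard Inequalities

**Chernoff bounds.** The average of $N$ i.i.d. variables in $[0,R]$ with mean $\mu$ leaves $[\mu/2,3\mu/2]$ with probability at most $2e^{-N\mu/(12R)}$. If $G$ is a sum of independent positive semidefinite $2\times2$ matrices of norm at most $R$, and $\mu=\lambda_{\min}(\mathbb EG)$, then $\mathbb P(\lambda_{\min}(G)\le\mu/2)\le2e^{-\mu/(8R)}$ [17].

**A maximal inequality.** If the $W_t$ are independent and $\sum_t\alpha_t^2=1$, then

$$\mathbb E\sup_y\Big|\sum_t\alpha_t\big(\mathbb 1\{W_t<y\}-\mathbb P(W_t<y)\big)\Big|^4\le 16\cdot(4/3)^4\cdot3. \tag{2}$$

To see this, symmetrize, condition on the $W_t$, and sort them. Then apply Doob's $L^4$ inequality to the resulting Rademacher partial sums.

**Hellinger distance.** Cauchy–Schwarz gives

$$|\mathbb E_Pg-\mathbb E_{P'}g|\le\mathrm{Hel}(P,P')\big(\|g\|_{L^2(P)}+\|g\|_{L^2(P')}\big). \tag{3}$$

Taking $g(z)=z$ shows $\omega(x)\ge x/(2+x)$. The triangle inequality gives $\omega(ax)\le(1+a)\omega(x)$. Hence, for $c\sim\nu$,

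$$b(n)\ge\frac1{\sqrt n+2n\sigma_S^2}\ge\frac1{3n},\qquad \mathrm{Hel}(c+x,c-x)\le(1+2\sqrt n\,x\sigma_S)\sqrt n\,b(n). \tag{4}$$

Both statements also hold when $\sigma_S=0$.

**Van Trees inequality [18].** Consider a regular scalar model with Fisher information $\mathcal F(v)$. Let the prior have an absolutely continuous density on an interval, vanishing at the endpoints, with Fisher information $\mathcal F_0$. For continuously differentiable $\psi$ and any estimator $\widehat\psi$,

$$\mathbb E(\widehat\psi-\psi(v))^2\ge\frac{(\mathbb E\psi'(v))^2}{\mathcal F_0+\mathbb E\mathcal F(v)}.$$

## C Omitted Proofs in Section 3

Write $\sigma=\sigma_S$ and $J^+=[-K-1,K+1]$.

### C.1 Useful Facts for Proving Theorem 3.1

We first record properties that hold uniformly over $\mathcal M$.

**Lemma C.1.** *Let $m\in\mathcal M$ and $f=-m'>0$.*

*(a) On $I$, we have $1/C\le f\le C$ and $|f'|\le C$. For $p\ge3B^3$, we have $m(p)\le2Bf(p)$.*

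*(b) For every real $c$, maximizers exist. Each satisfies $p-c=m(p)/f(p)$ and $c<p\le\max\{3B^3,c+2B\}$. The map $p_m$ is nondecreasing.*

*(c) For $c,c'\in J^+$, we have $p_m(c)\in I$, $p_m(c)-c\ge x_0$, and $|p_m(c)-p_m(c')|\ge|c-c'|/C$.*

*Proof.* We have $f(p)=\int v\,\phi(u-vp)\,dq$, so the bounds on $I$ follow by compactness. If $p\ge3B^3$, then $z=u-vp\le0$, and $\Phi(z)\le2\phi(z)$. This proves (a).

Revenue is positive exactly when $p>c$, and tends to zero as $p\to\infty$. So maximizers exist and satisfy the first-order condition, which with (a) gives the upper bound. Adding the optimality inequalities at $c$ and $c'$ gives $(c'-c)\big(m(p_m(c))-m(p_m(c'))\big)\ge0$. This proves (b).

The inclusion in (c) follows from (b). On $I$ we have $1+|z|\le9B^4$, so $\phi(z)\le(1+|z|)\Phi(z)$ gives $m/f\ge x_0$. Finally, $p\mapsto p-m(p)/f(p)$ is $C$-Lipschitz on $I$ and maps $p_m(c)$ to $c$. $\square$

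In particular, $0\le a_t\le C(1+|c_t|)$ and $V(c)\le C(1+|c|)$.

**Lemma C.2.** *Let $\nabla_xV_m(c)=V_m(c+x)+V_m(c-x)-2V_m(c)$. For $x\ge0$ and all $p,c$,*

$$x\,|m(p)-m(p_m(c))|-\Delta_m(p,c)\le\nabla_xV_m(c)\le x\big[m(p_m(c-x))-m(p_m(c+x))\big].$$

*Moreover, $\nabla_xV_m\ge0$ and $\int_{\mathbb R}\nabla_xV_m(c)\,dc\le x^2$.*

*Proof.* For the first inequality, use $p$ at one of the costs $c\pm x$ and $p_m(c)$ at the other, and take the better assignment. For the second, add the two inequalities

$$V_m(c)\ge V_m(c\pm x)\pm x\,m(p_m(c\pm x)).$$

The function $V_m$ is convex with slopes in $[-1,0]$, so $V_m''$ is a nonnegative measure of mass at most 1. The last claims follow from $\nabla_xV_m(c)=\int(x-|c-y|)_+V_m''(dy)$. $\square$

The next lemma handles costs outside $J$.

**Lemma C.3.** *Let $\widetilde\theta,\widehat\theta:[0,1]\to\Theta$ agree outside a set of measure $\eta$, and suppose $\sup_q\|\widetilde\theta(q)-\theta^\star(q)\|\le\delta$. If $\widehat p$ is the optimal price for $m_{\widehat\theta}$, then*

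$$\int_{J^c}\Delta(\widehat p(c),c)\,\nu(dc)\le C(\delta^2+\eta).$$

*Proof.* Write $m=m^\star$, $f=-m'$ and $\widetilde m=m_{\widetilde\theta}$. Fix an integer $N\ge2$. Let $I_N\subset[-CN,CN]$ be the smallest interval containing all maximizers, over all models in $\mathcal M$ and all $|c|\le N$.

We claim that $m\le N^Cf$ on $I_N$. For $p\ge0$ this follows from Lemma C.1(a). If $p<0$ is a maximizer for some $m_1$ at such a cost, the first-order condition gives

$$\Phi(-3B^2)/N\le-m_1'(p)\le Ce^{-p^2/C}.$$

Thus every negative $p\in I_N$ has $p^2\le C\log N$. At such a point $f(p)\ge e^{-Cp^2}/C\ge N^{-C}$, which proves the claim.

Suppose $\delta N^2\le1$. The logarithmic derivatives of $\Phi$ and $\phi$ have absolute value at most $1+|z|$. Therefore, on $I_N$,

$$|\widetilde m-m|\le C\delta N^2m,\qquad |\widetilde m'-m'|\le C\delta N^2f.$$

For $|c|\le N$, the function $(p-c)(\widetilde m-m)(p)$ then has derivative at most $xf(p)$ in absolute value, where $x=\delta N^C$. Also $|m_{\widehat\theta}-\widetilde m|\le\eta$. Optimality of $\widehat p=\widehat p(c)$, followed by Lemma C.2 at step $2x$, gives

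$$\Delta(\widehat p,c)\le x\,|m(\widehat p)-m(p^\star(c))|+CN\eta\le\tfrac12\Delta(\widehat p,c)+\tfrac12\nabla_{2x}V(c)+CN\eta.$$

Hence $\int_{-N}^N\Delta(\widehat p(c),c)\,dc\le N^C(\delta^2+\eta)$. This also holds when $\delta N^2>1$, because the integrand is at most $CN$.

Outside $J$, the law $\nu$ has density at most $\sigma^{-1}Be^{-|c|/(2B\sigma)}\le Be^{-|c|/(2B)}$, and it has no mass there if $\sigma=0$. Summing over the shells $N-1<|c|\le N$ completes the proof. $\square$

### C.2 Proof of Lemma 3.1

Condition on the history through epoch $k-2$, which fixes $\widehat m=\widehat m_k$ and $\widehat p=\widehat p_k$. Write $s=s_k$. For independent $c,c'\sim\nu$, define

$$\ell(x)^2=n^{-2/3}+\mathbb E\big[(\widehat p(c+x)-\widehat p(c'-x))^2\,\mathbb 1\{c,c'\in J\}\big].$$

Let $\mathcal A_k$ be the event that $\ell(x)/2\le\widehat\ell(x)\le2\ell(x)$ for all $x\in\mathcal X_k$. The costs of epoch $k-1$ are independent of the conditioning. By the Chernoff bound,

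$$\mathbb P(\mathcal A_k^c)\le2(k+2)e^{-n^{1/3}/C}\le C/n.$$

We work on $\mathcal A_k$.

**Step 1: costs move prices.** Let $E=\{|\zeta|\le6B^2\}$. On $E$ the cost lies in $J$. The tail assumption gives

$$\mathbb E[\zeta^2\mathbb 1_{E^c}]\le2B^4e^{-6B}(36B^2+12B+2)\le\tfrac14.$$

So $\mathbb P(E)\ge\frac34$, $\mathbb E[\zeta^2\mathbb 1_E]\ge\frac34$ and $|\mathbb E[\zeta\mathbb 1_E]|\le\frac14$. It follows that $\mathbb E[(c-c')^2\mathbb 1\{c,c'\in J\}]\ge\sigma^2$. By Lemma C.1(c) and the symmetry of $c,c'$,

$$\ell(x)^2\ge\frac1C\,\mathbb E\big[(c-c'+2x)^2\mathbb 1\{c,c'\in J\}\big]\ge\frac{\sigma^2+x^2}C. \tag{5}$$

**Step 2: proof of (a).** Put

$$U(x)=\frac{\ell(x)^2}{(1+\sqrt n\,x\ell(x))(1+\sqrt n\,x\ell(0))}.$$

Each of the prices $\widehat p(c\pm x_k)$ is played with probability at least $w_k/2$. The inequality $(p-p')^2\le2(p-y)^2+2(p'-y)^2$ therefore gives $4s^2\ge w_k(\ell(x_k)^2-n^{-2/3})$. By the choice of $x_k$,

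$$s^2+n^{-2/3}\ge\frac1C\max_{x\in\mathcal X_k}U(x).$$

We have $U(0)=\ell(0)^2\ge\sigma^2/C$. If $\ell(0)<n^{-1/4}$, take a grid point $x\in[x_0n^{-1/4}/2,\,x_0n^{-1/4}]$. By (5), $\ell(x)\ge n^{-1/4}/C$, and so $U(x)\ge n^{-1/2}/C$. In all cases, $\max U\ge(\sigma^2+n^{-1/2})/C$.

For large $n$ we may thus absorb $n^{-2/3}$, obtaining

$$s^2\ge U(x)/C\quad\text{for all }x\in\mathcal X_k. \tag{6}$$

Together with (4), this proves (a). It also shows $\ell(0)\le Cs$.

**Step 3: the cost of a shift.** For $x\in\mathcal X_k$, let

$$L_x(c)=\big(\widehat p(c+x)-\widehat p(c-x)\big)\mathbb 1_J(c).$$

Let $y(c)$ be $\widehat p$ evaluated at the projection of $c$ onto $J^+$. This function is bounded and nondecreasing, so $L_x(c)\le y(c+x)-y(c-x)$. With $\bar y=\mathbb Ey(c-x)$,

$$\mathbb E(y(c+x)-\bar y)^2+\mathbb E(y(c-x)-\bar y)^2=\mathbb E\big(y(c+x)-y(c'-x)\big)^2\le\ell(x)^2+C\nu(J^c).$$

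Chebyshev's inequality gives $\nu(J^c)\le\sigma^2$, so the right side is at most $C\ell(x)^2$ by (5). Apply (3) to $y-\bar y$ under the laws of $c+x$ and $c-x$. Using (4) and $\sigma\le C\ell(0)$,

$$x\,\mathbb EL_x(c)\le Cb(n)\,\sqrt n\,x\ell(x)\,\big(1+\sqrt n\,x\ell(0)\big). \tag{7}$$

**Step 4: proof of (b).** For $c\in J$, optimality at the cost $c\pm x$ gives

$$\widehat\Delta_k(\widehat p(c\pm x),c)\le x\,|\widehat m(\widehat p(c\pm x))-\widehat m(\widehat p(c))|\le CxL_x(c).$$

Take $x=x_k$, integrate, and multiply by $w_k$. By (7) and the definition of $w$, the result is at most $Cb(n)$.

**Step 5: proof of (c).** Choose $C_1$ so that $|p-p'|\le C_1|\widehat m(p)-\widehat m(p')|$ on $I$.

Suppose $C_1d\le x_0$. Let $x$ be the smallest positive grid point with $x\ge C_1d$, so that $x\le2C_1d+1/n$. Lemma C.2 gives $\Gamma_k(d,c)\le CxL_x(c)$ for $c\in J$. Put $A=\sqrt n\,x\ell(x)$ and $Y=\sqrt n\,xs$. By (6) and $\ell(0)\le Cs$,

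$$\frac{A^2}{1+A}\le CY^2(1+Y),\qquad\text{so}\qquad A\le C(1+Y)^3.$$

Now (7) bounds the integral in (c) by $Cb(n)(1+Y)^4$. Since $s\le C$, we have $Y\le C(1+\sqrt n\,sd)$, as required.

If $C_1d>x_0$, then $\Gamma_k(d,c)\le Cd\le Cd^2$. By (a), this is at most $Cb(n)(\sqrt n\,sd)^2$. $\square$

### C.3 Incentives and Estimation

Let $k_0\ge3$ be the first index with $n_{k_0}\ge C_0H\log(2H)$. Choose $C_0=C_0(B)$ large enough that Lemma 3.1 applies for $k\ge k_0$, and that $H\gamma^{2n}\le n^{-6}$ for $n\ge n_{k_0}$. This is possible because $\gamma\le e^{-1/H}$.

**Lemma C.4.** *For a round $t$ in an epoch $k\ge k_0$, we have $\mathbb E|Q_t-Q_t^\circ|\le Cn_k^{-3}$.*

*Proof.* Let $n=n_k$, and let $\Lambda_t\ge0$ be the surplus lost in round $t$ relative to $Q_t^\circ$. Compare the buyer's strategy with truthful play from round $t$ onward, using the same shocks and platform draws.

The fees coincide through epoch $k+1$, because they depend only on costs, platform draws, and quantities from before epoch $k$. In those rounds truthful play is at least as good, and in round $t$ it gains $\Lambda_t$. In later rounds truthful surplus is nonnegative, while any strategy has expected surplus at most $C$. Assumption 2.2 gives

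$$\mathbb E\Lambda_t\le CH\gamma^{2n}\le Cn^{-6}.$$

By monotonicity, $\Lambda_t$ is the integral of $|h(q)+\epsilon_{Dt}-p_t|$ between $Q_t$ and $Q_t^\circ$. Hence, for $x>0$,

$$|Q_t-Q_t^\circ|\le\int_0^1\mathbb 1\{|h(q)+\epsilon_{Dt}-p_t|\le x\}\,dq+\Lambda_t/x.$$

The shock $\epsilon_{Dt}$ is independent of $p_t$ and has density at most $B/2$. So the integral has mean at most $Bx$. Take $x=n^{-3}$. $\square$

For a completed epoch $k$, let $\widehat\theta$ be the estimate computed by `Fit`. Let $\widetilde\theta$ be the estimate computed from the same prices when the labels are replaced by $Y_t(q)=\mathbb 1\{p_t-\epsilon_{Dt}<h(q)\}$.

**Lemma C.5.** *Let $k\ge k_0$ and $n=n_k$. There are an event $\mathcal G_k\subset\mathcal A_k$ of probability at least $1-C/n$ and a variable $\xi\ge0$ with $\mathbb E\xi^4\le C$ such that, on $\mathcal G_k$,*

$$\sup_q\|\widetilde\theta(q)-\theta^\star(q)\|\le\frac{C\xi}{s_k\sqrt n},$$

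*and $\widehat\theta=\widetilde\theta$ outside a set of measure at most $1/n$.*

*Proof.* The two label vectors agree outside a set of $q$ of measure at most $\sum_t|Q_t-Q_t^\circ|$. By Lemma C.4 and Markov's inequality, this exceeds $1/n$ with probability at most $C/n$.

From now on, sums run over the rounds kept by `Fit`. Let $G=\sum_tX_tX_t^\top$. The matrix $\mathbb E_k[X_tX_t^\top\mathbb 1_J(c_t)]$ has determinant $\nu(J)s_k^2$ and trace at most $C$, so its smallest eigenvalue is at least $s_k^2/C$. Given the past, the pairs $(c_t,p_t)$ in the epoch are i.i.d. On $\mathcal A_k$, the matrix Chernoff bound and Lemma 3.1(a) give $\lambda_{\min}(G)\ge ns_k^2/C$, except with probability $2e^{-\sqrt n/C}$. Let $\mathcal G_k$ be the intersection of $\mathcal A_k$ with these two good events.

Define

$$M(q)=\sum_tX_t\big(Y_t(q)-\Phi(\theta^\star(q)^\top X_t)\big),\qquad \xi=\sup_q\|G^{-1/2}M(q)\|,$$

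with $\xi=0$ if $G$ is singular. Prices within the epoch do not depend on its demand shocks. These shocks therefore remain independent Gaussians given the past and all the epoch's costs and prices. Each coordinate of $G^{-1/2}M(q)$ has the form in (2), with $W_t=p_t-\epsilon_{Dt}$. Thus $\mathbb E\xi^4\le C$.

Finally, $\Psi'=\Phi$, and $\Psi''=\phi\ge1/C$ at all arguments arising from $\theta\in\Theta$ and $p_t\in I$. With $e=\widetilde\theta(q)-\theta^\star(q)$, first-order optimality over the convex set $\Theta$ gives

$$\frac{e^\top Ge}C\le e^\top M(q)\le\xi\sqrt{e^\top Ge}.$$

The bound on $\lambda_{\min}(G)$ finishes the proof. $\square$

### C.4 Proof of Theorem 3.1

For $c\in J$, define

$$e_k(c)=\max_{p\in I}\max\big\{\widehat\Delta_k(p,c)-2\Delta(p,c),\ \Delta(p,c)-2\widehat\Delta_k(p,c)\big\}.$$

Then $0\le e_k\le C$. Put $E_k=\mathbb E\int_Je_k\,d\nu$.

**A contraction.** Let $k\ge k_0$ be a completed epoch, and work on $\mathcal G_k$. Fix $c\in J$ and suppress it from the notation. By Lemma C.5, the function $g(p)=(p-c)(\widehat m_{k+2}-m^\star)(p)$ is $d$-Lipschitz on $I$, with

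$$d=\frac{C(1+\xi)}{s_k\sqrt{n_k}}.$$

Put $z=\Gamma_k(32d,c)+e_k(c)$. For $p\in I$, the definitions give $32d\,|p-\widehat p_k|\le z+2\Delta(p)$. Hence, for $p,p'\in I$,

$$|g(p)-g(p')|\le\tfrac1{16}\big(z+\Delta(p)+\Delta(p')\big). \tag{8}$$

Since $\Delta(p)\le\widehat\Delta_{k+2}(p)+|g(p)-g(p^\star)|$, inequality (8) gives

$$\Delta(p)\le\tfrac{16}{15}\widehat\Delta_{k+2}(p)+\tfrac z{15}.$$

In particular, $\Delta(\widehat p_{k+2})\le z/15$. Applying (8) again,

$$\widehat\Delta_{k+2}(p)\le\Delta(p)+|g(p)-g(\widehat p_{k+2})|\le\tfrac{17}{16}\Delta(p)+\tfrac z{15}.$$

Thus $e_{k+2}(c)\le z/15$.

By Lemma 3.1(c), $\int_J\Gamma_k(32d,c)\,\nu(dc)\le Cb(n_k)(1+\xi)^4$. The complement of $\mathcal G_k$ contributes at most $C/n_k\le Cb(n_k)$. Therefore

$$E_{k+2}\le E_k/15+Cb(n_k).$$

Let $k_1$ be the last epoch that begins by round $T$. Multiply by $n_{k+2}=4n_k$ and sum. Since $4/15<1$,

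$$\sum_{k=k_0}^{k_1}n_kE_k\le Cn_{k_0}+C\sum_{k\le k_1}n_kb(n_k). \tag{9}$$

**Summing the regret.** The regret of round $t$ is at most

$$\mathbb E\Delta(p_t,c_t)+\mathbb E\big[a_t|Q_t-Q_t^\circ|\big].$$

For a round in an epoch $k\ge k_0+2$, there are three contributions.

- Costs in $J$ contribute at most $E_k+Cb(n_k)$, by the definition of $e_k$ and Lemma 3.1(b).
- Costs outside $J$ contribute at most $Cb(n_{k-2})$, by Lemma C.3 together with Lemmas C.5 and 3.1(a) for epoch $k-2$.
- Misreporting contributes at most $Cn_k^{-3/2}$, by Cauchy–Schwarz, Lemma C.4, and $|Q_t-Q_t^\circ|\le1$.

In the first two items, the failure events are determined before epoch $k$. They add at most $C/n_k$, which is absorbed by (4).

The earlier epochs contain at most $4n_{k_0}\le CH\log(2H)$ rounds, each with regret at most $\mathbb EV(c_t)\le C$. Finally, $b$ is nonincreasing and $n_{k_1}\le2T$, so

$$\sum_{k\le k_1}n_kb(n_k)\le4\sum_{t\le T}b(t).$$

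Combining these bounds with (9) proves the theorem. $\square$

### C.5 Proof of Corollary 3.2

We have $\|(\sqrt\rho)'\|_2=\sqrt{\mathcal I}/2$, and $\mathcal I\ge1$ because $\zeta$ has variance 1. Hence

$$\omega(x)\le\min\{\sqrt2,\ x\sqrt{\mathcal I}/2\}\le3\sqrt{\mathcal I}\,\frac x{1+x}.$$

It follows that

$$\sum_{t\le T}b(t)\le3\sqrt{\mathcal I}\int_0^T\frac{dt}{\sqrt t+\sigma^2t}=6\sqrt{\mathcal I}\,\mathcal R(T,\sigma).\qquad\square$$

## D Omitted Proofs in Section 4

When $\gamma=0$, Assumption 2.2 forces $Q_t=Q_t^\circ$ almost surely. In all instances below $S$ is constant, so $h=D$.

### D.1 Proof of Theorem 4.1

Take $D\equiv h_0=\sqrt{\pi/2}$ and $\sigma_D=1/v$, with $v$ near 1. Then $Q_t$ is Bernoulli with mean $m(p_t)$, where $m(p)=\Phi(v(h_0-p))$. The derivative of revenue is $m'(p)F(p,c,v)$, where

$$F(p,c,v)=p-c-\frac{\Phi(v(h_0-p))}{v\,\phi(v(h_0-p))}.$$

Since $\Phi/\phi$ is increasing, $\partial_pF\ge1$. The optimal price $p^\star(c,v)$ is therefore the unique zero of $F$, and it is smooth. At $(p,c,v)=(h_0,0,1)$ we have $F=0$, $\partial_pF=2$ and $\partial_vF=h_0>1$.

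Consequently, there is an absolute $\varepsilon\in(0,\frac12)$ such that, for $|c|,|v-1|\le\varepsilon$,

$$\partial_vp^\star\le-\tfrac12,\qquad |p^\star-h_0|\le\min\{1,\ C(|c|+|v-1|)\},\qquad \Delta(p,c)\ge\frac{(p-p^\star)^2\wedge1}C. \tag{10}$$

Since $\mathbb P(|\zeta|\le2)\ge\frac34$, some $z_0\in[-2,2]$ has $\mathbb P(|\zeta-z_0|\le\varepsilon)\ge\varepsilon/4$. Set $S\equiv-\sigma z_0$. Then $\mathbb P(|c_t|\le\varepsilon)\ge\varepsilon/4$ and $\mathbb Ec_t^2\le5\sigma^2$.

Let $\beta=\max\{\sigma,T^{-1/4}\}$. Give $v$ the squared-cosine prior on $[1-\varepsilon\beta,1+\varepsilon\beta]$, whose Fisher information is $\pi^2/(\varepsilon\beta)^2$. Let $R$ be the Bayes regret.

With $z=v(h_0-p_t)$, the Fisher information of round $t$ is

$$\frac{(p_t-h_0)^2\phi(z)^2}{\Phi(z)\Phi(-z)}\le C\big((p_t-h_0)^2\wedge1\big)\le C\big(\Delta(p_t,c_t)+c_t^2+\beta^2\big).$$

The last step uses (10) if $|c_t|\le\varepsilon$, and $c_t^2>\varepsilon^2$ otherwise. Fisher information adds over rounds. So the history before round $t$ has average information at most $C(R+(t-1)\beta^2)$.

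Condition on $c_t=c$ with $|c|\le\varepsilon$. This cost is independent of $v$ and of the history. Regard the projection of $p_t$ onto $[h_0-2,h_0+2]$ as an estimator of $p^\star(c,v)$. By (10), its squared error is at most $C\Delta(p_t,c)$. The van Trees inequality now gives

$$R\ge\frac1C\sum_{t=0}^{T-1}\frac1{\beta^{-2}+R+t\beta^2}\ge\frac1{C\beta^2}\log\Big(1+\frac{T\beta^4}{1+\beta^2R}\Big).$$

The last logarithm is at least $\log(1+T\beta^4)-\beta^2R$. Rearranging and using $T\beta^4\ge1$ gives $R\ge\mathcal R(T,\beta)/C$.

If $\beta=\sigma$, we are done. Otherwise $\mathcal R(T,\beta)=\sqrt T\log2\ge\mathcal R(T,\sigma)\log2$. $\square$

### D.2 Proof of Theorem 4.2

**Part (a).** The atom lies in $[-B,B]$, so we can choose a constant $S$ with $\mathbb P(c_t=0)\ge\alpha$. Let $\sigma_D=\tau$. For $y\in[0.9,1.1]$, let $D_y$ equal 2 on $[0,\frac12)$ and $y$ on $[\frac12,1]$. At cost zero, revenue is

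$$r_y(p)=p\,m_y(p)=\frac p2\Big[\Phi\Big(\frac{2-p}\tau\Big)+\Phi\Big(\frac{y-p}\tau\Big)\Big].$$

Let $M_-(y)$ and $M_+(y)$ be its maxima over $[0,\frac32]$ and $[\frac32,\infty)$. As $\tau\to0$, uniformly in $y$,

$$M_-(y)\to y,\qquad M_+(y)\to1,\qquad r_y(3/2)\to3/4.$$

The first maximum is therefore interior. There the first-order condition gives $\partial_yr_y=m_y(p)-o(1)\ge\frac12-o(1)$. On $[\frac32,\infty)$ we have $\partial_yr_y=o(1)$ uniformly.

Fix a small absolute $\tau$, and require $B\ge1/\tau$. By the envelope theorem, the Lipschitz function $M_--M_+$ has derivative at least $\frac13$ almost everywhere. It vanishes at some $y_0\in(0.9,1.1)$.

Consider the two instances $y_0\pm\kappa/\sqrt T$, for a small constant $\kappa$. At cost zero, a price above $\frac32$ loses at least $\kappa/(3\sqrt T)$ in the first. Any other price loses at least that much in the second.

Only the probabilities of $Q_t=\frac12$ and $Q_t=1$ depend on $y$. Put $z=(y_0-p_t)/\tau$. Each of these probabilities is at least $\phi(z)e^{-C|z|}/C$, and changes by at most $C\kappa T^{-1/2}\phi(z)e^{C|z|}$ between the instances. The $\chi^2$ divergence of one round, and hence its KL divergence, is thus at most $C\kappa^2/T$.

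For small $\kappa$, the chain rule and Pinsker's inequality bound the total variation distance between histories by $\frac12$. The two regrets then sum to at least $\alpha\kappa\sqrt T/6$.

**Part (b).** Let $S\equiv0$ and $\tau=T^{-1/3}$. Fix a nonzero smooth $\psi\ge0$, supported in $(0,1)$, with $|\psi|,|\psi'|\le1$. Let $j$ range over the $N\asymp1/\tau$ integers with $\frac14\le j\tau\le\frac13$. For $e\in\{0,1\}^N$ and a small constant $\kappa$, define the decreasing curve

$$D_e(q)=1-q+\kappa\tau^2\sum_je_j\,\psi(q/\tau-j).$$

*Shape of revenue.* Let $m_e$ be the corresponding mean demand. Differentiating (1) gives $|m_e^{(i)}-m_0^{(i)}|\le C\kappa\tau^{2-i}$ for $i=0,1,2$. On $[\frac14,\frac78]$, the function $m_0(p)-(1-p)$ and its first two derivatives are $o(\tau^2)$.

Take $\kappa$ small, $T$ large, and $c\in[0,\frac12]$. Then revenue has second derivative in $[-3,-1]$ on $[\frac14,\frac78]$, and its maximizer is within $\tau$ of $(1+c)/2$. Prices outside that interval lose at least $1/100$.

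*Separation.* Consider the disjoint intervals

$$K_j=\{c:(j+3)\tau\le(1-c)/2<(j+4)\tau\}\subset[0,\tfrac12].$$

Each has $\nu(K_j)\ge\tau/C$. Fix $c\in K_j$ and an instance with $e_j=0$, and let $p$ be its optimal price. For $q\in[j\tau,(j+1)\tau]$, the number $z=(1-q-p)/\tau$ lies in $[1,5]$. Changing $e_j$ to 1 increases $m_e(p)$, and increases $m_e'(p)$ by

$$\frac1\tau\int_{j\tau}^{(j+1)\tau}\big[\phi(z)-\phi\big(z+\kappa\tau\psi(q/\tau-j)\big)\big]dq\ge\frac{\kappa\tau}C.$$

Since $p-c\ge\frac15$, the derivative of revenue at $p$ rises by at least $\kappa\tau/C$. The maximizer therefore moves by at least $\kappa\tau/C$. At every price, the losses in the two instances sum to at least $\kappa^2\tau^2/C$.

*Information.* Given any price $p$, the atoms of $Q_t$ at 0 and 1 do not depend on $e$. On $(0,1)$, its density is

$$|D_e'(q)|\,\tau^{-1}\phi\big((D_e(q)-p)/\tau\big).$$

Flipping $e_j$ changes this only on $[j\tau,(j+1)\tau]$, where its logarithm changes by at most $C\kappa\tau(1+|z|)$. The one-round $\chi^2$ divergence is therefore at most

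$$C\kappa^2\tau^2\int_{j\tau}^{(j+1)\tau}\tau^{-1}\phi(z)e^{C|z|}\,dq.$$

The sum over $j$ is at most $C\kappa^2\tau^2$, for every $p$. By the chain rule, the KL divergence between neighboring histories, averaged over $e$ and $j$, is at most $C\kappa^2\tau^2T/N\le C\kappa^2$. For small $\kappa$, Pinsker's and Jensen's inequalities bound their average total variation distance by $\frac12$.

Since $c_t$ is independent of the history, the regret of each round, averaged over $e$, is at least $N\tau\cdot\kappa^2\tau^2/C$. Some $e$ thus has regret at least $T\tau^2/C=T^{1/3}/C$. $\square$
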